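\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rp}{\mathcal R}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Long Sliding Windows Recover the Homology of Zero-Entropy Homogeneous Systems\\ under Independent Noise of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that topological features of a time series can identify a state space when the noise is large and the spectrum is uninformative. For zero-entropy affine maps of compact homogeneous spaces, and for Furstenberg's skew products, the Rips barcode of long sliding windows recovers the homology of the state space. The noise is independent and sub-Gaussian, of any size, with asymptotically constant average variance. The windows must sample the state space densely and be subexponential in number. The sensor must distinguish orbits in a weak sense, but it may be discontinuous and two-valued. On a minimal nilsystem, every Riemann integrable sensor recovers the homology of the factor it generates. For the horocycle flow of almost every closed hyperbolic surface of genus at least three, and every Riemann integrable sensor of positive variance, we find the limit of the entire barcode in each positive degree. It is the tensor product of the homology of the state space with a barcode that depends only on the autocovariance along the flow. In that setting, projecting onto a fixed number of principal components destroys the recovered classes of degrees one and two.
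\end{abstract}

\noindent{\it Keywords:} sliding windows, persistent homology, noisy time series, nilsequences, horocycle flows

\section{Introduction}

Many standard features of a time series are functions of its autocovariance. Topological featurization promises something different. One cuts the series into windows of length $m$, regards them as a point cloud in $\R^m$, and computes persistent homology, hoping to see the state space of the system behind the data. Kim, Kim and Rinaldo \cite{KKR} made this idea into a general pipeline, with principal component analysis (PCA) as a denoising step and persistence landscapes as output. They proposed it for noisy series whose patterns escape classical models.

Their stability theorem covers a small part of that program. It places the noiseless windows in a low-dimensional linear subspace, so that the signal obeys a linear recurrence. Its bound contains $\sqrt m$ times the supremum of the noise, which is as large as the cloud itself unless the noise is small. This leaves a basic question: can such features recover the topology of a state space when the noise is large and the spectrum says nothing?

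We prove that they can, for a class of systems whose nearby orbits separate polynomially in time. Here is an instance. Take $s\ge2$ and an irrational algebraic number $\alpha$. Record only the signs of $\cos(2\pi\alpha t^s)$, and flip each sign independently with probability $0.49$. Every statistic of this bit stream that involves at most $s$ time points has the same long-run average as for a fair coin. Yet if the length of the record is a sufficiently large power of $m$, the barcode of its windows displays the Betti numbers of the $s$-dimensional torus as $m\to\infty$.

\textbf{Related Work.}
The closest results are those of Perea and Harer \cite{PH} on periodic signals and of Gakhar and Perea \cite{GP} on quasiperiodic ones. Both proceed through Fourier approximation, and the state spaces are circles and tori. Takens' theorem \cite{Takens} and the constructions of \cite{Twisty} reach other manifolds, with smooth sensors and no noise. Conditions for well-conditioned delay embeddings are given in \cite{YR,EYWR}. For independent samples, homology can be inferred through additive noise of known law by deconvolution \cite{BRSSW}.

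Das and Giannakis \cite{DG} showed that, for a fixed typical pair of states, the long-window distance depends only on the point-spectrum component of the signal, up to a constant. This suggests that long windows see nothing beyond Fourier analysis. The topology found here is carried by a vanishing fraction of the pairs, which that limit does not detect.

Several of our tools are borrowed. The constant shift of squared distances by high-dimensional noise is well known \cite{ElKaroui}. Our arguments on polynomial divergence follow Ratner \cite{Ratner} and Dani and Margulis \cite{DM}. Kanigowski, Vinhage and Wei \cite{KVW} used such arguments to compare Hamming and Bowen balls and so compute covering numbers. Controlling topology by uniform local contractibility is classical; see Petersen \cite{Petersen}. To our knowledge, the two theorems below are new.

\textbf{Contributions.}
(1) For zero-entropy affine systems and Furstenberg's skew products, we prove that long windows recover the homology of the state space under independent sub-Gaussian noise of any size (Theorem \ref{thm:main}). The hypotheses on the noise variance, the sensor and the sampling are in Sections \ref{sec:noise} and \ref{sec:method}.
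(2) For minimal nilsystems we allow every Riemann integrable sensor, with the state space replaced by the factor that the sensor generates (Corollary \ref{cor:nil}).
(3) For horocycle flows of cocompact lattices equal to their commensurators, we compute the limit of the whole diagram in each positive degree (Theorem \ref{thm:limit}). The formula separates what the autocovariance determines from what topology adds.
(4) We show that PCA of fixed rank destroys the classes of degrees one and two in the horocycle case, and that recovery from subexponentially many independent windows fails for every bounded ergodic signal of positive entropy (Propositions \ref{prop:pca} and \ref{prop:entropy}).

All statements of Sections \ref{sec:noise}--\ref{sec:analysis} are proved in the Appendix.

\section{Topological Data Analysis}

\subsection{Rips complexes and diagrams}

For a pseudometric space $X$ and $r>0$, the \emph{Rips complex} $\Rp(X;r)$ consists of the finite subsets of diameter less than $r$. Our scale is twice that of \cite{KKR}. We regard points of the complex as finitely supported probability measures on $X$. Homology has coefficients in an arbitrary fixed field, and $\beta_k$ denotes the $k$-th Betti number.

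The spaces $H_k\Rp(X;r)$ form a persistence module. It is \emph{q-tame} if all maps between distinct scales have finite rank. It then has a diagram $\Dgm_k(X)$, whose points $(b,d)$ we also call bars. For finite $X$, the rank of the map between two scales counts the bars alive at both.

We use two stability facts. Two $\eps$-interleaved q-tame modules have diagrams within bottleneck distance $\eps$ \cite{CSGO}. The Rips modules of a space and of an $\eps$-dense subset are $2\eps$-interleaved \cite{CSO}.

\subsection{Landscapes}

The \emph{tent} of a bar $(b,d)$ is $t\mapsto\max\{0,\min(t-b,d-t)\}$. The landscape $\lambda_j(t)$ is the $j$-th largest tent value at $t$. Landscapes are $1$-Lipschitz from the bottleneck distance to the supremum norm \cite{Bubenik}.

\section{Noise Reduction via Long Windows}\label{sec:noise}

Let $S$ be a homeomorphism of a compact metric space $Z$. A \emph{sensor} is a bounded Borel function $h:Z\to\R$. For a fixed $z\in Z$ we observe
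\[
y_t=h(S^tz)+\xi_t,\qquad t=0,1,2,\dots
\]
Throughout, the $\xi_t$ are independent and centered, and there are constants $K$ and $\sigma\ge0$ with
\begin{equation}\label{eq:noise}
\mathbb E\,e^{\xi_t^2/K^2}\le2,\qquad
\omega_m:=\sup_i\Big|\frac1m\sum_{t=0}^{m-1}\mathbb E\,\xi_{i+t}^2-\sigma^2\Big|\longrightarrow0 .
\end{equation}
This includes Gaussian noise of any variance and random flips of a binary signal.

Given a set $I$ of $n$ starting times, the point cloud $Y$ consists of the normalized windows
\[
Y_i=m^{-1/2}(y_i,\dots,y_{i+m-1}),\qquad i\in I .
\]
The corresponding noiseless distance between $p,q\in Z$ is
\[
d_m(p,q)=\Big(\frac1m\sum_{t=0}^{m-1}\big(h(S^tp)-h(S^tq)\big)^2\Big)^{1/2}.
\]

\begin{prop}\label{prop:noise}
There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1)$ and $m\ge C(1+K+\|h\|_\infty)^4\eta^{-2}\log(2n/\delta)$. With probability at least $1-\delta$, all distinct $i,j\in I$ satisfy
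\[
\big|\,\|Y_i-Y_j\|^2-2\sigma^2-d_m(S^iz,S^jz)^2\big|\le\eta+2\omega_m .
\]
\end{prop}

Thus, when $\log n=o(m)$, the noise asymptotically just relabels the scales of the filtration by
\[
\phi(r)=\sqrt{2\sigma^2+r^2}.
\]
We call $\phi(0)$ the \emph{noise floor}. The difficulty is that $d_m$ changes with $m$ and in general has no compact limit. We need topology that persists over a range of scales independent of $m$.

\section{Methodology}\label{sec:method}

\subsection{State spaces}

\begin{definition}
In this paper, a \emph{parabolic system} $(M,T)$ is one of the following.
\begin{itemize}
\item[(A)] $M=G/\Gamma$, with $G$ a Lie group and $\Gamma$ discrete and cocompact, and $T(g\Gamma)=a\chi(g)\Gamma$, where $a\in G$ and $\chi$ is an automorphism of $G$ with $\chi(\Gamma)=\Gamma$. All eigenvalues of $L=\Ad_a\circ d\chi$ have modulus one.
\item[(F)] $M=\R^s/\Z^s$, and
\[
(Tp)_1=p_1+\alpha,\qquad (Tp)_{j+1}=p_{j+1}+k_jp_j+\psi_j(p_1,\dots,p_j)\quad(1\le j<s),
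\]
with $\alpha$ irrational, $k_j$ nonzero integers, and $\psi_j$ real $C^1$ functions on $\R^j/\Z^j$.
\end{itemize}
\end{definition}

By Bowen's formula \cite{Bowen}, the eigenvalue condition in (A) says exactly that $T$ has zero entropy. Class (A) contains all \emph{nilsystems}, which are the translations of $G/\Gamma$ with $G$ nilpotent. It also contains the time-one maps of unipotent flows on compact quotients. Class (F) consists of Furstenberg's skew products \cite{F61}, which model chirps with nonlinear frequency modulation.

Let $d$ be a Riemannian distance on $M$, truncated at $1$. The \emph{mean metric} is
\[
\rho_m(p,q)=\frac1m\sum_{t=0}^{m-1}d(T^tp,T^tq).
\]
The next proposition is the only property of $(M,T)$ that Theorem \ref{thm:main} uses.

\begin{prop}\label{prop:contract}
Let $(M,T)$ be parabolic. For every $\eps>0$ there is $\delta>0$ such that, for all $m$, every $\rho_m$-ball of radius $\delta$ is contractible within the concentric ball of radius $\eps$.
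\end{prop}

\subsection{Sensors}

Let $\pi:Z\to M$ be a continuous surjection with $\pi S=T\pi$. Usually $Z=M$, but a sensor may see only a factor of the system.

\begin{definition}
The sensor $h$ \emph{reads} $M$ if it is continuous almost everywhere for every $S$-invariant probability measure, and if for every $(S\times S)$-invariant probability measure $\lambda$ on $Z\times Z$,
\[
h(p)=h(q)\quad\lambda\text{-a.e.}\qquad\Longleftrightarrow\qquad \pi(p)=\pi(q)\quad\lambda\text{-a.e.}
\]
\end{definition}

When $S$ is uniquely ergodic, we call a sensor \emph{Riemann integrable} if it is continuous almost everywhere for the invariant measure. The indicator of a Borel set with null boundary is an example.

\begin{prop}\label{prop:reads}
The sensor $h$ reads $M$ in each of the following cases.
\begin{itemize}
\item[(i)] $Z=M$, $\pi$ is the identity, $h$ is continuous, and $p\mapsto(h(T^tp))_{t\in\Z}$ is injective.
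\item[(ii)] $S$ is uniquely ergodic, $h$ is Riemann integrable, and the functions $h\circ S^t$, $t\in\Z$, generate the same $\sigma$-algebra as $\pi$ up to null sets.
\end{itemize}
\end{prop}

Case (i) holds whenever some delay map is an embedding. The following comparison replaces Takens' theorem in our argument.

\begin{prop}\label{prop:compare}
Suppose $h$ reads $M$. For every $\eps>0$ there is $\delta>0$ such that, for all large $m$ and all $p,q\in Z$,
\[
d_m(p,q)<\delta\ \Rightarrow\ \rho_m(\pi p,\pi q)<\eps,\qquad
\rho_m(\pi p,\pi q)<\delta\ \Rightarrow\ d_m(p,q)<\eps .
\]
\end{prop}

\subsection{Algorithm}

The procedure is that of \cite{KKR} with long windows and without PCA.

\begin{quote}
\textbf{Input:} a series $(y_t)$, a window length $m$, and starting times $I$.
\begin{enumerate}
\item Form the normalized windows $Y_i$, $i\in I$.
\item Compute the diagrams of their Rips filtration.
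\end{enumerate}
\textbf{Output:} the diagrams $\Dgm_k(Y)$, or their landscapes.
\end{quote}

Write $q_i=\pi(S^iz)$ for the state at time $i$. A sequence of index sets $I=I_m$ is \emph{admissible} if $\log|I_m|=o(m)$ and the states $q_i$, $i\in I_m$, are $o(1)$-dense in $(M,\rho_m)$. Polynomially many windows suffice.

\begin{prop}\label{prop:sample}
Let $(M,T)$ be parabolic, with normalized Haar measure $\mu$, and let the exponent $A$ be large enough.
\begin{itemize}
\item[(i)] Suppose $(q_i)$ is equidistributed for $\mu$, as it is when $T$ is uniquely ergodic. Draw $\lceil m^A\rceil$ starting times uniformly at random, independently of each other and of the noise, from a record that is long enough in terms of $m$. These sets are almost surely admissible.
\item[(ii)] Suppose that, for some constants $C,\ell,c>0$, all smooth $f$ and all $N$,
\begin{equation}\label{eq:equi}
\Big|\frac1N\sum_{i<N}f(q_i)-\int f\,d\mu\Big|\le C\|f\|_{C^\ell}N^{-c}.
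\end{equation}
Then $I_m=\{0,\dots,N_m-1\}$ is admissible whenever $m^A\le N_m\le e^{o(m)}$.
\end{itemize}
\end{prop}

\section{Recovery Analysis}\label{sec:analysis}

Our first theorem says that the bars born just above the noise floor that live for a definite time are exactly the homology of the state space.

\begin{theorem}\label{thm:main}
Let $(M,T)$ be parabolic, let $h$ read $M$, and fix $k_0$. There is $r_0>0$ such that for every $r\in(0,r_0]$ there is $r'\in(0,r)$, and for every $\eps\in(0,r']$ there are $\eta,C>0$, with the following property. Let $\delta\in(0,1)$. Suppose that the states $q_i$, $i\in I$, are $\eta$-dense in $(M,\rho_m)$, that $\omega_m\le\eta$, and that
\[
m\ge C(1+K)^4\log(2n/\delta).
\]
Then, with probability at least $1-\delta$, for all $0\le k\le k_0$,
\begin{equation}\label{eq:image}
\operatorname{im}\Big(H_k\Rp\big(Y;\phi(\eps)\big)\longrightarrow H_k\Rp\big(Y;\phi(r)\big)\Big)\ \cong\ H_k(M).
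\end{equation}
The constants $r_0,r',\eta,C$ do not depend on $m$, $I$, $z$, $\delta$ or the noise.
\end{theorem}

\begin{cor}\label{cor:land}
Let $(M,T)$ be parabolic, let $h$ read $M$, let $(I_m)$ be admissible, and let $k\ge1$. For every small $t>0$ there is $c>0$ such that the landscapes of $\Dgm_k(Y)$ behave as follows. If $j\le\beta_k(M)$, then $\lambda_j(\phi(0)+t)\to t$ in probability. If $j>\beta_k(M)$, then $\lambda_j(\phi(0)+t)\le t-c$ with probability tending to one.
\end{cor}

For nilsystems, no separation or genericity condition on the sensor is needed.

\begin{cor}\label{cor:nil}
Let $(Z,S)$ be a minimal nilsystem and $h$ any Riemann integrable sensor. The factor generated by $h$ is a nilsystem $(M,T)$, and Theorem \ref{thm:main} and Corollary \ref{cor:land} hold for it.
\end{cor}

Theorem \ref{thm:main} says nothing about bars born at larger scales. For horocycle flows we can determine those too. Let $G=\mathrm{PSL}_2(\R)$, $M=G/\Gamma$ and $u_s=\left(\begin{smallmatrix}1&s\\0&1\end{smallmatrix}\right)$. Assume that $\Gamma$ is a cocompact lattice equal to its commensurator. By \cite{Greenberg} and Margulis' commensurator criterion \cite{Margulis}, this holds for the fundamental group of almost every closed hyperbolic surface of genus at least three. In that case $M$ is the unit tangent bundle of the surface.

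Take $Z=M$ and $S=T=u_1$. Let $\gamma(s)=\mathrm{Cov}_\mu(h,h\circ u_s)$, $s\in\R$, be the autocovariance along the flow. Give the space $V$ of real polynomials of degree at most two the distance
\[
d_\gamma(P,Q)=\Big(2\gamma(0)-2\int_0^1\gamma\big(P(\tau)-Q(\tau)\big)\,d\tau\Big)^{1/2}.
\]
Put $r_\gamma=\sqrt{2\gamma(0)}$, $B_0=\{(0,r_\gamma)\}$, and $B_j=\Dgm_j(V,d_\gamma)$ for $j\ge1$. These diagrams depend only on $\gamma$.

\begin{theorem}\label{thm:limit}
In this setting, let $h$ be any Riemann integrable sensor with $\gamma(0)>0$. Then $h$ reads $M$. For $j\ge1$ the diagram $B_j$ is well defined, and its points satisfy $0<b<d\le r_\gamma$. For every admissible $(I_m)$ and every $k\ge1$,
\begin{equation}\label{eq:kunneth}
\Dgm_k(Y)\ \longrightarrow\ \bigsqcup_{j=0}^k\ \beta_{k-j}(M)\cdot\phi(B_j)
\end{equation}
in bottleneck distance, in probability. Here $\phi$ acts on both endpoints of each bar, and the Betti number is a multiplicity.
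\end{theorem}

In the limit, exactly $\beta_k(M)$ bars equal $(\phi(0),\phi(r_\gamma))$, and all other bars are properly contained in this one. Hence the first $\beta_k(M)$ landscapes converge uniformly to its tent. The autocovariance and $\sigma$ determine the possible positions of the bars, and the state space determines their multiplicities.

We end the section with two limitations. The first explains why we omit PCA.

\begin{prop}\label{prop:pca}
In the setting of Theorem \ref{thm:limit}, fix $l\ge1$, $\theta>0$ and $k\in\{1,2\}$, and take $r,\eps$ as in Theorem \ref{thm:main}. With probability tending to one, the following holds for every orthogonal projection $\Pi$ of rank $l$. Each class in the image \eqref{eq:image} is represented by a cycle whose vertices $\Pi$ maps into an open ball of radius $\theta$. In particular, the projected cycle is a boundary at scale $2\theta$.
\end{prop}

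The second is a form of Katok's covering argument \cite{Katok}.

\begin{prop}\label{prop:entropy}
For a bounded stationary ergodic signal of positive Kolmogorov--Sinai entropy there is $c>0$ with the following property. Among $n\le e^{cm}$ independent normalized windows, the expected fraction that lie at distance less than $c$ from another window tends to zero.
\end{prop}

So with positive entropy, almost all of subexponentially many independent windows are isolated at small scales, and recovery fails already in degree zero.

\section{Examples}

\textbf{One-bit chirps.}
Let $x_t=\operatorname{sign}\cos(2\pi\alpha t^s)$, with $\alpha$ irrational, $s\ge2$ and $\operatorname{sign}0=1$. Consider
\[
T(p)=(p_1+s!\,\alpha,\ p_2+p_1,\ \dots,\ p_s+p_{s-1}),\qquad h(p)=\operatorname{sign}\cos(2\pi p_s)
\]
on $\R^s/\Z^s$. The last coordinate of $T^tp$ is $s!\,\alpha\binom ts+\sum_{j<s}p_{s-j}\binom tj$, so $x_t=h(T^tz)$ for a suitable $z$.

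This sensor reads the torus. Let $\lambda$ be an ergodic $(T\times T)$-invariant measure with $h(p)=h(q)$ almost everywhere. Along an orbit, $q_s-p_s$ is a polynomial of degree less than $s$. By Weyl's equidistribution theorem, $p_s$ is therefore uniform and independent of $q_s-p_s$ under $\lambda$. Given this difference, $h(p)\ne h(q)$ has probability $2\operatorname{dist}(q_s-p_s,\Z)$. Hence $q_s=p_s$ almost everywhere, and invariance gives $q=p$. Ergodic decomposition handles general $\lambda$.

For distinct $t_1,\dots,t_s$, the integer matrix with entries $\binom{t_i}{j}$, $0\le j<s$, is nonsingular. So any $s$ phases are independent and uniform under Haar measure. By unique ergodicity, the long-run statistics of any $s$ samples are those of a fair coin.

Flipping each bit with probability $\theta<1/2$ preserves this property. It gives our model with sensor $(1-2\theta)h$ and $\sigma^2=4\theta(1-\theta)$, and $\|Y_i-Y_j\|^2$ is four times the normalized Hamming distance. Theorem \ref{thm:main} yields $\binom sk$ bars in degree $k$. For a fair coin, by contrast, Proposition \ref{prop:noise} makes all bars of positive degree vanishingly short. For algebraic $\alpha$, Weyl's inequality gives \eqref{eq:equi}, so a record of length polynomial in $m$ is enough.

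\textbf{Generalized polynomials.}
Consider a bounded signal built from $t$ and real constants by addition, multiplication and integer parts, such as the fractional part of $\sqrt2\,t\lfloor\sqrt3\,t\rfloor$. Bergelson and Leibman \cite{BL} showed that every such signal comes from a piecewise polynomial sensor on a minimal nilsystem. Corollary \ref{cor:nil} applies to all of them.

\textbf{The genus of a surface.}
Follow a horocycle on a closed surface of genus $g$ whose group is as in Theorem \ref{thm:limit}. At integer times, record whether the position lies in a fixed small disk, and flip each bit with a fixed probability below $1/2$. The flow is mixing, so the centered signal has no spectral lines. The estimate \eqref{eq:equi} holds by \cite{FFT}. Since $H_1(M;\Z)=\Z^{2g}\oplus\Z/(2g-2)$, the limiting degree-one barcode over $\mathbb Q$ has exactly $2g$ longest bars. Over a field whose characteristic divides $2g-2$, it has $2g+1$.

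\section{Conclusion}

For the parabolic systems considered here, long-window persistence recovers the homology of the state space through independent noise of any size, even from a one-bit sensor with a flat spectrum. For the horocycle flows of Theorem \ref{thm:limit}, formula \eqref{eq:kunneth} shows exactly what the limiting barcode adds to the autocovariance.

The scales in Theorem \ref{thm:main} come from compactness and are not explicit, and we give no rule for choosing them from data. We have not treated dependent noise or general systems of zero entropy. We also leave open whether the whole barcode converges for every nilsystem.

\appendix
\section*{\centering APPENDIX}

\section{Results Used in the Proofs}

\begin{itemize}
\item[(K1)] A minimal nilsystem is uniquely ergodic. Each of its invariant $\sigma$-algebras is generated, up to null sets, by a continuous factor map onto a minimal nilsystem. See \cite{Parry} and \cite[Chapters 11 and 13]{HK}.
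\item[(K2)] Maps of class (F) are uniquely ergodic, with Lebesgue measure as invariant measure \cite{F61}.
\item[(K3)] The horocycle flow on a compact quotient is mixing, has no periodic orbit, and is uniquely ergodic \cite{F73}. If $\Gamma$ equals its commensurator, the ergodic self-joinings of the flow are $\mu\times\mu$ and the images of $\mu$ under $p\mapsto(p,u_sp)$, $s\in\R$ \cite{Ratner}.
\item[(K4)] If every set of at most $2k+2$ vertices of a finite graph has a common neighbor, then its clique complex has zero reduced homology in degree $k$ \cite{Meshulam}.
\end{itemize}

The statements about measures in (K3) also hold for $T=u_1$. Indeed, average an ergodic measure of $T$, or of $T\times T$, over flow times in $[0,1]$. The result is ergodic for the flow, so it is one of the listed measures. By mixing, those measures are ergodic for the time-one map. They are therefore extreme, and the average equals the original measure.

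\section{Proofs of Section \ref{sec:noise}}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Fix $i<j$, and put $U_t=(y_{i+t}-y_{j+t})^2$ and $B=1+K+\|h\|_\infty$. Then $\|Y_i-Y_j\|^2=m^{-1}\sum_{t<m}U_t$. Its mean is within $2\omega_m$ of $2\sigma^2+d_m(S^iz,S^jz)^2$, and each $U_t$ has subexponential norm $O(B^2)$.

Distinct $U_t$ and $U_{t'}$ share a noise variable only if $|t-t'|=j-i$. Splitting by the parity of $\lfloor t/(j-i)\rfloor$ therefore gives two sums of independent variables. By Bernstein's inequality, each deviates from its mean by more than $\eta m/2$ with probability at most $2\exp(-cm\eta^2/B^4)$. Take a union bound over the pairs.
\end{proof}

\section{Proofs of Section \ref{sec:method}}

\begin{proof}[Proof of Proposition \ref{prop:contract}]
In both classes $M=G/\Gamma$, with $G=\R^s$ in class (F). Put $D=\dim M$. By compactness there is $\delta_1>0$ such that $v\mapsto\exp(v)p$ embeds the ball $|v|<\delta_1$ of the Lie algebra, with $d(p,\exp(v)p)$ comparable to $|v|$ there, uniformly in $p$. For $q$ near $p$, call the corresponding $v$ the \emph{displacement} from $p$ to $q$.

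We find norms $\|\cdot\|_m\le Cm^{D-1}|\cdot|$ and constants $\delta_0>0$, $C_0\ge1$ such that, for all $m$ and $p$:
\begin{itemize}
\item[(a)] $d\big(T^tp,T^t(\exp(v)p)\big)\le C_0\|v\|_m$ for all $v$ and $0\le t<m$;
\item[(b)] if $d(T^tp,T^tq)<\delta_0$ for $0\le t<m$, then the displacement from $p$ to $q$ satisfies $\|v\|_m\le C_0\rho_m(p,q)$.
\end{itemize}

\emph{Class (A).} We have $T(\exp(v)p)=\exp(Lv)Tp$. Put $\|v\|_m=\max_{0\le t<m}|L^tv|$, which gives (a). For small $\delta_0$, induction on $t$ shows that the displacement at time $t$ in (b) is $L^tv$.

Write the Jordan decomposition $L=EU$, with $E$ semisimple and $U$ unipotent. By the eigenvalue condition, the powers $E^t$, $t\in\Z$, are bounded. So $|L^tv|$ is comparable to $|U^tv|$, and $U^tv$ is a polynomial in $t$ of degree less than $D$.

For such polynomials, the maximum of the norm on $\{0,\dots,m-1\}$ is at most a constant times its mean. This is trivial for bounded $m$. For large $m$, rescale to $[0,1]$. The Riemann sums then converge to the $L^1$ norm, uniformly on the unit sphere of this finite-dimensional space. This proves (b).

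\emph{Class (F).} Put $\|v\|_m=\max_jm^{s-j}|v_j|$. Lift $T$ to $\R^s$ and let $v(t)=T^t(p+v)-T^tp$. Then $v_1(t)$ is constant, and
\begin{equation}\label{eq:shear}
v_{j+1}(t+1)-v_{j+1}(t)=k_jv_j(t)+\sum_{i\le j}v_i(t)\int_0^1\partial_i\psi_j\big(T^tp+\theta v(t)\big)\,d\theta .
\end{equation}
Induction on $j$ gives $|v_j(t)|\le Cm^{j-s}\|v\|_m$ for $0\le t\le m$, and hence (a).

For small $\delta_0$, the displacement at time $t$ in (b) is $v(t)$. If (b) failed for all constants, there would be a sequence of triples $(m,p,v)$ with
\[
\max_{t<m}|v(t)|\to0,\qquad \frac1{m\|v\|_m}\sum_{t<m}|v(t)|\to0 .
\]
The term $t=0$ forces $m\to\infty$. Define $w_j(t/m)=m^{s-j}v_j(t)/\|v\|_m$ and interpolate linearly. By \eqref{eq:shear}, these functions are uniformly bounded and uniformly Lipschitz on $[0,1]$, and
\[
m\Big(w_{j+1}\big(\tfrac{t+1}m\big)-w_{j+1}\big(\tfrac tm\big)\Big)=\big(k_j+\partial_j\psi_j(T^tp)\big)\,w_j\big(\tfrac tm\big)+o(1).
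\]
Pass to a uniform limit. By (K2), long Birkhoff averages of $\partial_j\psi_j$ tend uniformly to its integral, which is zero. So the limit satisfies $w_{j+1}'=k_jw_j$. Also $\int_0^1|w_s|=0$, and since every $k_j$ is nonzero, all the $w_j$ vanish. This contradicts $\max_j|w_j(0)|=1$.

\emph{Conclusion.} Let $C_1\ge1$ be a Lipschitz constant for $T$ and $T^{-1}$. Suppose the hypothesis of (b) fails for $p,q$. Consider a maximal run $J\subset[0,m)$ of times at which $d(T^tp,T^tq)<\delta_0$. One end of $J$ is adjacent to a time with distance at least $\delta_0$, so the distance at that end is at least $\delta_0/C_1$. Applying (a) and (b) on $J$, the mean distance on $J$ is at least $\delta_2:=\delta_0/(C_1C_0^2)$. At times outside the runs the distance is at least $\delta_0$. Thus $\rho_m(p,q)\ge\delta_2$. We have shown that
\begin{equation}\label{eq:rigid}
\rho_m(p,q)<\delta_2\quad\Longrightarrow\quad q=\exp(v)p\ \text{ with }\ \|v\|_m\le C_0\rho_m(p,q),
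\end{equation}
where the displacement $v$ is continuous in $q$. For $\delta\le\delta_2$, by (a), the homotopy $\exp(\theta v)p$ contracts the $\delta$-ball about $p$ within the $C_0^2\delta$-ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reads}]
If $h(p)=h(q)$ holds $\lambda$-almost everywhere, then by invariance so does $h(S^tp)=h(S^tq)$ for all $t\in\Z$. This proves (i). In (ii), both marginals of $\lambda$ equal the invariant measure. Off a null set, $\pi$ is a Borel function of $(h\circ S^t)_{t\in\Z}$, and $h$ is a Borel function of $\pi$. Both implications follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Otherwise there are $m\to\infty$ and pairs $(p_m,q_m)$ along which one of the two distances tends to zero while the other stays at least $\eps$. Along a subsequence, the empirical measures of $(S^tp_m,S^tq_m)$, $0\le t<m$, converge weakly to an invariant measure $\lambda$. The functions $(h(p)-h(q))^2$ and $d(\pi p,\pi q)$ are bounded and continuous $\lambda$-almost everywhere, so their integrals converge. Exactly one of the two limits is zero, which contradicts the assumption that $h$ reads $M$.
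\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
By (a) above, $\rho_m\le Cm^{D-1}d$. Cover $M$ by $O(m^{D^2})$ balls of $d$-radius $m^{-D}/2$, each of measure at least $cm^{-D^2}$. It suffices that the sampled states meet every ball.

In (i), a long enough record visits each ball with frequency at least half its measure. For $A\ge D^2+1$, the probability of missing some ball is $O(m^{D^2}e^{-cm/2})$, which is summable. In (ii), apply \eqref{eq:equi} to a nonnegative bump function supported in each ball. Its $C^\ell$ norm and the reciprocal of its integral are bounded by a fixed power of $m$.
\end{proof}

\section{Proofs of Section \ref{sec:analysis}}

Write $\Rp^\rho(r)$ and $\Rp^h(r)$ for the Rips complexes on the vertex set $I$ with distances $\rho_m(q_i,q_j)$ and $d_m(S^iz,S^jz)$. Put $\Rp^Y(r)=\Rp(Y;\phi(r))$.

\subsection{Recovery of homology}

\begin{lemma}\label{lem:top}
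Let $(M,T)$ be parabolic and fix $k_0$. There is $e>0$ such that for every $c\in(0,e]$ there is $b\in(0,c)$ with the following property, for all $m$ and all $a\in(0,b]$. If the states are $(a/4)$-dense in $(M,\rho_m)$, there is a map $F:M\to\Rp^\rho(a)$ such that, for $k\le k_0$,
\begin{itemize}
\item[(i)] the induced map $H_k(M)\to H_k\Rp^\rho(e)$ is injective;
\item[(ii)] $H_k(M)$ and $H_k\Rp^\rho(b)$ have the same image in $H_k\Rp^\rho(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
All distances are measured in $\rho_m$. Put $\ell=\max(k_0,\dim M)+1$. Passing to $\ell$-skeleta does not change homology in degrees up to $k_0$.

We first prove an extension property. For every $\eps>0$ there is $\delta>0$, independent of $m$, such that the following holds. Let $Q$ be a finite polyhedral complex of dimension at most $\ell$, and let $Q_0$ be a subcomplex containing its vertices. If a map $Q_0\to M$ sends the intersection of $Q_0$ with each cell to a set of diameter less than $\delta$, then it extends to $Q$ so that each cell has image of diameter less than $\eps$.

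To see this, use Proposition \ref{prop:contract} to choose $\delta=\eps_0<\dots<\eps_\ell=\eps/3$ such that balls of radius $2\eps_j$ contract within balls of radius $\eps_{j+1}$. Suppose each $j$-cell is mapped into the $\eps_j$-ball about the image of one of its vertices. The boundary of a $(j+1)$-cell is then mapped into such a ball of radius $2\eps_j$. If the cell is not in $Q_0$, the contraction extends the map over it. Induction on $j$ gives the property.

Apply it to $M\times[0,1]$, with $M$ finely triangulated. We get $\delta_*>0$, independent of $m$, such that every map $M\to M$ that moves points by less than $\delta_*$ is homotopic to the identity.

Apply it twice more, to the map $i\mapsto q_i$. We get $e\le\delta_*/2$ and an extension $\Theta$ to the $\ell$-skeleton of $\Rp^\rho(e)$ under which simplices have diameter less than $\delta_*/2$. Given $c$, we get $b\le c/4$ and an extension $\Theta'$ to the $\ell$-skeleton of $\Rp^\rho(b)$ under which simplices have diameter less than $c/4$.

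Take any triangulation of $M$ of mesh less than $a/4$, and send each vertex to a state within $a/4$. This defines a simplicial map $F:M\to\Rp^\rho(a)$, and every atom of $F(p)$ is within $a$ of $p$. Hence $\Theta F$ moves points by less than $\delta_*$ and is homotopic to the identity. This proves (i).

For $x$ in the $\ell$-skeleton of $\Rp^\rho(b)$, the atoms of $x$ and of $F\Theta'(x)$ all lie within $c/4$ of $\Theta'(x)$. So the straight line from $x$ to $F\Theta'(x)$ stays in $\Rp^\rho(c)$. The inclusion thus factors through $F$ up to homotopy. Since $F$ itself maps into $\Rp^\rho(b)$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We choose constants by Proposition \ref{prop:compare}; each inclusion below holds for all large $m$. Take $e$ from Lemma \ref{lem:top}, and $r_0\le1$ with $\Rp^h(2r_0)\subset\Rp^\rho(e)$. Given $r$, take $c\le e$ with $\Rp^\rho(c)\subset\Rp^h(r/2)$, then $b$ from the lemma, and then $r'<r$ with $\Rp^h(2r')\subset\Rp^\rho(b)$. Given $\eps$, take $a\le b$ with $\Rp^\rho(a)\subset\Rp^h(\eps/2)$. Put $\eta=\min(a/4,\eps^2/6)$.

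For large $C$, the hypothesis on $m$ makes these inclusions valid, and Proposition \ref{prop:noise} bounds all errors in squared distances by $\eps^2/2$ with probability at least $1-\delta$. On that event, $\Rp^h(u/2)\subset\Rp^Y(u)\subset\Rp^h(2u)$ for $u\ge\eps$. Therefore
\[
M\xrightarrow{\ F\ }\Rp^\rho(a)\subset\Rp^Y(\eps)\subset\Rp^\rho(b)\subset\Rp^\rho(c)\subset\Rp^Y(r)\subset\Rp^\rho(e).
\]
By part (ii) of the lemma, $H_k\Rp^Y(\eps)$ and $H_k(M)$ have the same image in $H_k\Rp^Y(r)$. By part (i), $H_k(M)$ maps injectively there.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:land}]
Let $2t<\phi(r_0)-\phi(0)$. By Proposition \ref{prop:noise}, no edge appears before $\phi(0)-o(1)$, so $\lambda_j(\phi(0)+t)\le t+o(1)$ in probability. Theorem \ref{thm:main} with $r=r_0$ and arbitrarily small $\eps$ gives the matching lower bound for $j\le\beta_k(M)$.

Now choose $r$ with $\phi(r)=\phi(0)+t$, and put $\eps=r'$ and $c=\phi(r')-\phi(0)$. A bar whose tent exceeds $t-c$ at $\phi(r)$ is alive at both $\phi(r')$ and $\phi(r)$. There are at most $\beta_k(M)$ such bars.
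\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nil}]
Apply (K1) to the $\sigma$-algebra generated by the functions $h\circ S^t$, and then Proposition \ref{prop:reads}(ii). The factor belongs to class (A), because $\Ad_a$ is unipotent in a nilpotent Lie group.
\end{proof}

\subsection{The limiting barcode}

Work in the setting of Theorem \ref{thm:limit}. Subtracting a constant translates the cloud, so assume $\int h\,d\mu=0$. Put
\[
C_m(p,q)=\frac1m\sum_{t<m}h(T^tp)\,h(T^tq).
\]

Identify $\mathfrak{sl}_2(\R)$ with $V$ by sending $\left(\begin{smallmatrix}b&a\\c&-b\end{smallmatrix}\right)$ to $v(t)=a-2bt-ct^2$, and use the norm $|v|=\max_{[0,1]}|v|$. The constant polynomial $s$ has exponential $u_s$. With $a_m=\operatorname{diag}(m^{1/2},m^{-1/2})$, matrix multiplication gives
\[
\Ad_{u_t}v=v(\cdot+t),\qquad \Ad_{a_m}v=m\,v(\cdot/m).
\]
For $P\in V$ define
\[
E_m(P)=\exp\big(P(\cdot/m)\big)=a_m\exp(P/m)\,a_m^{-1}.
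\]
By the second expression, uniformly for bounded $P$ and $Q$,
\begin{equation}\label{eq:bch}
E_m(P)E_m(Q)=E_m\big(P+Q+O(1/m)\big).
\end{equation}
Write $\log_pq=P$ if $q=E_m(P)p$ with $|P|<\delta_1m$. This is $m$ times the displacement from $a_m^{-1}p$ to $a_m^{-1}q$, so it is unique and continuous where defined. The norm in \eqref{eq:rigid} satisfies $\|P(\cdot/m)\|_m=|P|$. Hence admissibility gives, uniformly in $p\in M$, a state $q_i$ with $|\log_pq_i|=o(1)$.

\begin{lemma}\label{lem:local}
Uniformly for $p\in M$ and for $P,Q$ in bounded sets,
\[
C_m(p,p)\to\gamma(0),\qquad d_m\big(E_m(P)p,E_m(Q)p\big)\to d_\gamma(P,Q).
\]
\end{lemma}

\begin{proof}
Take any sequences $p_m$ and $P_m\to P$, and put $p_m'=E_m(P_m)p_m$. Then $T^tp_m'=\exp(v_t)T^tp_m$, where $v_t=P_m((\cdot+t)/m)$. Uniformly for $t<m$, this polynomial is within $o(1)$ of the constant $P(t/m)$.

By unique ergodicity, the empirical measures of $(t/m,T^tp_m)$ converge to the product of Lebesgue measure and $\mu$. So the empirical measures of $(T^tp_m,T^tp_m')$ converge to the law of $(x,u_{P(\tau)}x)$, where $(\tau,x)$ has that product law. Both marginals of the limit are $\mu$, so $h\otimes h$ is continuous almost everywhere for it. Thus
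\[
C_m(p_m,p_m')\to\int_0^1\gamma(P(\tau))\,d\tau .
\]
Now use $d_m(p,q)^2=C_m(p,p)+C_m(q,q)-2C_m(p,q)$, the relation \eqref{eq:bch}, and the continuity of $\gamma$.
\end{proof}

The next lemma shows that there are no other correlated pairs of windows.

\begin{lemma}\label{lem:far}
For every $\eps>0$ there is $B$ such that, for all large $m$, the inequality $|C_m(p,q)|\ge\eps$ implies $q=E_m(P)p$ for some $P$ with $|P|\le B$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples $(m,p,q)$ with $m\to\infty$ and $B\to\infty$. Along a subsequence, the empirical measures of $(T^tp,T^tq)$, $t<m$, converge to an invariant measure $\lambda$ with $|\int h\otimes h\,d\lambda|\ge\eps$. The product measure contributes zero to this integral. So by (K3), $\lambda$ gives positive mass to
\[
\Delta=\{(x,u_sx):x\in M,\ |s|\le s_0\}
\]
for some $s_0\ge1$. We derive a contradiction by showing that $\lambda(\Delta)=0$.

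Fix $A>100s_0$. For $0<\delta\le1$, consider the norm
\[
|v|_*=\max\big(|v(0)|/A,\ |v'(0)|/\delta,\ |v''(0)|/\delta\big).
\]
The maps $v\mapsto v(\cdot\pm1)$ have operator norm at most $3$ for it.

For small $\delta$, the map $v\mapsto\exp(v)x$ is injective on $|v|_*\le3$ for every $x\in M$. If not, let $\delta\to0$ and pass to limits of $x$ and of two distinct vectors $v,w$ with the same image. The limits of $v$ and $w$ are constants, and they are equal because the flow has no periodic orbit. So $\exp(-w)\exp(v)$ tends to the identity while fixing a point of $M$. By compactness of $M$, it eventually equals the identity. Since $\exp$ is a local diffeomorphism at nilpotent elements, $v=w$ eventually, a contradiction. Fix such a $\delta$.

Call $t\in[0,m)$ \emph{close} if $T^tq=\exp(v_t)T^tp$ with $|v_t|_*<1$. On a maximal run $J$ of close times, injectivity gives $v_{t+1}=v_t(\cdot+1)$. If $J$ were the whole window, we would have $q=E_m(P)p$ with $|P|\le3A$. This is excluded once $B>3A$. Hence one end of $J$ is adjacent to a time that is not close, and $|v_t|_*\ge1/3$ at that end.

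Put $\theta=2s_0/A$. On $J$, the function $t\mapsto|v_t|_*$ is the maximum of the absolute values of three polynomials of degree at most two. One of them reaches $1/3$. By the Remez inequality, the part of the convex hull of $J$ where that one is below $\theta$ has length at most $C\sqrt\theta\,|J|$, with $C$ absolute. This part consists of at most two intervals, so it contains at most $C\sqrt\theta\,|J|+2$ integers. Moreover, if $|v_t|_*<\theta$ for some $t\in J$, then $|J|\ge\log_3(1/(3\theta))$. Summing over the runs, the fraction of times in the window with $|v_t|_*<\theta$ is at most
\[
C\sqrt\theta+\frac2{\log_3(1/(3\theta))}.
\]
The set $\{(x,\exp(v)x):|v|_*<\theta\}$ is a neighborhood of $\Delta$, so the same bound holds for $\lambda(\Delta)$. Let $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Step 1: the model space.} By mixing, $\gamma(s)<\gamma(0)$ for $s\ne0$, and $\gamma(s)\to0$ as $|s|\to\infty$. So among the joinings in (K3), only the diagonal has $h(p)=h(q)$ almost everywhere. Hence $h$ reads $M$.

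Since $d_\gamma(P,Q)^2=\int_0^1\|h\circ u_{P(\tau)}-h\circ u_{Q(\tau)}\|_{L^2}^2\,d\tau$, the function $d_\gamma$ is a continuous translation-invariant metric. By the Remez inequality, $d_\gamma(P,0)\to r_\gamma$ as $|P|\to\infty$. This has three consequences.

First, $d_\gamma$-balls of radius less than $r_\gamma$ are bounded in norm. Second, for $r>r_\gamma$ every finite subcomplex of $\Rp(V;r)$ is coned off by a distant vertex, so homology of positive degree vanishes. Third, for every $r>0$ and all small $\eps$, the inclusion $\Rp(V;\eps)\subset\Rp(V;r)$ factors through a Rips complex of $\R^3$ with the maximum norm. That complex is the nerve of a cover by open cubes, so it is contractible. Once q-tameness is known, the last two facts give $0<b<d\le r_\gamma$ for the points of $B_j$, $j\ge1$.

\emph{Step 2: two maps.} Fix a small $\eps>0$, put $r_*=r_\gamma-2\eps$, and let $m$ be large. Choose $\kappa>0$ so that $|P|\le2\kappa$ implies $d_\gamma(P,0)<\eps/10$. Choose a $(\kappa/2)$-dense lattice $\Lambda$ in $(V,|\cdot|)$. The complex $\mathcal K(r)=\Rp(\Lambda;r)$, formed with $d_\gamma$, is locally finite for $r\le r_*$.

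By a partition of unity, assign continuously to each $P\in V$ a probability measure $[P]$ on $\Lambda$ supported within norm distance $\kappa$ of $P$. Likewise, assign continuously to each $p\in M$ a probability measure $[p]$ on the indices $i\in I$ with $|\log_pq_i|<\kappa$. Extend both roundings linearly to finitely supported measures. We apply maps and translations to measures atom by atom.

By Lemmas \ref{lem:local} and \ref{lem:far}, the values $\log_{q_i}q_j$ are bounded, independently of $m$, on each simplex of $\Rp^h(r_*)$. So the points $a_m^{-1}q_i$ of a simplex are within $O(1/m)$ of one another. Embed $M$ in a Euclidean space, and let $\mathrm{pr}$ be the nearest-point retraction of a tubular neighborhood. For $x\in\Rp^h(r_*)$ with weights $x_i$, define
\[
c(x)=a_m\,\mathrm{pr}\Big(\sum_ix_i\,a_m^{-1}q_i\Big).
\]
This is continuous, and $\log_{c(x)}q_i$ is bounded for each atom $i$ of $x$.

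Write $\bar\nu\in V$ for the mean of $\nu\in\mathcal K(r_*)$, and define
\[
\Phi(x)=\big(c(x),\,[\log_{c(x)}x]\big),\qquad \Psi(p,\nu)=\big[E_m(\nu-\bar\nu)\,p\big].
\]
Here and in Step 3, all arguments of $E_m$ and all values of $\log$ lie in a bounded set independent of $m$. By Lemma \ref{lem:local}, passing between $d_m$ and $d_\gamma$ therefore changes distances by less than $\eps/10$. Rounding moves atoms by less than $\eps/10$ in $d_\gamma$, and by less than $\eps/5$ in $d_m$. Hence, for $r+\eps\le r_*$, we have continuous maps
\[
\Phi:\Rp^h(r)\to M\times\mathcal K(r+\eps),\qquad \Psi:M\times\mathcal K(r)\to\Rp^h(r+\eps).
\]
They commute with the inclusions, since their formulas do not involve $r$.

\emph{Step 3: the compositions.} Let $r+2\eps\le r_*$. We show that both compositions are homotopic to the inclusions from scale $r$ to scale $r+2\eps$. The estimates of Step 2 and the translation invariance of $d_\gamma$ keep each homotopy within that scale.

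Let $\Phi(x)=(c,\nu)$. Here $\bar\nu$ is bounded. The path $[E_m(\nu-\theta\bar\nu)c]$, $0\le\theta\le1$, joins $\Psi\Phi(x)$ to $[E_m(\nu)c]$. Each atom of the latter is within $2\eps/5$ of an atom of $x$, so a straight line joins it to $x$.

Conversely, let $x=\Psi(p,\nu)$. By \eqref{eq:bch}, $W=\log_pc(x)$ is bounded, and it is continuous in $(p,\nu)$. Put $c_\theta=E_m(\theta W)p$. The path $(c_\theta,[\log_{c_\theta}x])$ joins $\Phi\Psi(p,\nu)$ to $(p,[\log_px])$. By \eqref{eq:bch} again, each atom of $[\log_px]$ is within $\eps/5$ of an atom of $\nu-\bar\nu$. So a straight line joins $[\log_px]$ to $[\nu-\bar\nu]$. The path $[\nu-\theta\bar\nu]$ then leads to $[\nu]$, and a last straight line leads to $\nu$.

\emph{Step 4: large scales.} Let $r\ge r_\gamma+\eps$. If $i$ and $j$ are not adjacent in $\Rp^h(r)$, then $C_m(q_i,q_j)$ is negative and bounded away from zero. By Lemma \ref{lem:far}, $a_m^{-1}q_i$ and $a_m^{-1}q_j$ are then within $O(1/m)$ of each other. The points $a_m^{-1}q_i$ become dense in $M$, so for large $m$ any $2k+2$ vertices have a common neighbor. By (K4), $H_k\Rp^h(r)=0$.

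\emph{Step 5: the diagrams.} Define a persistence module by
\[
\mathcal N(r)=\bigoplus_{j=0}^kH_{k-j}(M)\otimes H_j\Rp(V;r)\quad\text{for }0<r<r_\gamma,
\]
and by zero at all other scales. Truncate $\mathcal N$, $H_k\Rp^h$ and $H_k(M\times\mathcal K)$ by setting them to zero above $r_*$. In interleaving distance this changes $\mathcal N$ by at most $2\eps$ and, by Step 4, changes $H_k\Rp^h$ by at most $3\eps$.

By Steps 2 and 3, the truncations of $H_k\Rp^h$ and $H_k(M\times\mathcal K)$ are $\eps$-interleaved. By the K\"unneth formula and the density of $\Lambda$, the truncations of $H_k(M\times\mathcal K)$ and $\mathcal N$ are $\eps$-interleaved. So $H_k\Rp^h$ and $\mathcal N$ are $7\eps$-interleaved for all large $m$.

Admissible sequences exist by Proposition \ref{prop:sample}, the complexes $\Rp^h$ are finite, and $\eps$ is arbitrary. Hence $\mathcal N$ and its summands are q-tame, and with Step 1 the $B_j$ are well defined. The diagram of $\mathcal N$ is $\bigsqcup_j\beta_{k-j}(M)\cdot B_j$. By stability, the noiseless diagrams converge to it.

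Finally, Proposition \ref{prop:noise} gives
\[
\max_{i\ne j}\big|\,\|Y_i-Y_j\|-\phi(d_m(q_i,q_j))\big|\to0\quad\text{in probability}.
\]
For $k\ge1$, replacing edge lengths by their images under $\phi$ applies $\phi$ to the diagram. Since $\phi$ is $1$-Lipschitz, \eqref{eq:kunneth} follows.
\end{proof}

\subsection{The two limitations}

\begin{proof}[Proof of Proposition \ref{prop:pca}]
Keep $h$ centered. Bernstein's inequality and Lemma \ref{lem:local} give $\|Y_i\|^2\to\gamma(0)+\sigma^2$ in probability, uniformly in $i$. With Proposition \ref{prop:noise}, polarization gives $\langle Y_i,Y_j\rangle=C_m(q_i,q_j)+o(1)$ uniformly for $i\ne j$.

Let $J=\{i:\|\Pi Y_i\|\ge\theta\}$. Choose a maximal subset $J_0\subset J$ whose pairwise inner products are at most $\theta^2/(2l)$ in absolute value. Bounding the largest eigenvalue of its Gram matrix by the row sums gives
\[
|J_0|\theta^2\le\sum_{i\in J_0}\|\Pi Y_i\|^2\le l\Big(\gamma(0)+\sigma^2+1+|J_0|\frac{\theta^2}{2l}\Big).
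\]
So $|J_0|$ is bounded independently of $m$ and $\Pi$. By maximality and Lemma \ref{lem:far}, the points $a_m^{-1}q_i$, $i\in J$, lie within $O(1/m)$ of boundedly many points.

We may take $a<\delta_2$ in the proof of Theorem \ref{thm:main}. Let $U$ be the $a$-neighborhood in $\rho_m$ of the states indexed by $J$. By \eqref{eq:rigid}, $a_m^{-1}U$ is covered by boundedly many balls of radius $O(1/m)$. Merging those that meet, we may take them disjoint and closed.

Since $\dim M=3$, excision shows that the complement of the images of these balls under $a_m$ carries all of $H_1(M)$ and $H_2(M)$. For a fine enough triangulation, each class therefore has a simplicial representative that avoids $U$. Its image under $F$ has no vertex in $J$. These images represent all the classes in \eqref{eq:image}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Partition $\R$ into finitely many intervals, with endpoints that are not atoms, so that the quantized signal has entropy rate $H>0$. This is possible because a refining sequence of such partitions generates. Choose $\theta>0$ so that Hamming balls of radius $2\theta m$ contain at most $e^{Hm/4}$ words. Choose $a>0$ so that a sample lies within $a$ of an endpoint with probability less than $\theta$. Put $c=\min(a\sqrt\theta/2,\,H/4)$.

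Call a window \emph{typical} if its word has probability at most $e^{-3Hm/4}$ and at most $\theta m$ of its entries are within $a$ of an endpoint. By the Shannon--McMillan and ergodic theorems, a window is typical with probability $1-o(1)$.

Two typical windows at distance less than $2c$ have words that differ in at most $2\theta m$ places. So a given typical window has another typical window that close with probability at most $ne^{-Hm/2}=o(1)$. Call it \emph{good} if it has none. Any window at distance less than $c$ from a good one is atypical, and each atypical window is that close to at most one good window. The expected fraction of windows that are not isolated is therefore $o(1)$.
\end{proof}

\end{document}
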